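# A short proof of joint semi-parametric INAR bootstrap consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integer-valued autoregressive (INAR) model has finitely many thinning coefficients and an innovation distribution on the non-negative integers. Both can be estimated by non-parametric maximum likelihood. The main theorem of Faymonville and Jentsch (2025) says that resampling from the fitted model reproduces the joint limiting distribution of this estimator in $\mathbb R^p\times\ell^1(\mathbb N_0)$.

We give a short, self-contained proof for every model order $p$. A counting argument gives the rate of convergence, and a Hellinger inequality then linearizes the likelihood equations. The original sample and the bootstrap sample are treated at once, without mixing inequalities or empirical process theory. The lower bound on the innovation probabilities in the original theorem turns out to be unnecessary.

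## 1. Introduction

Serially dependent counts are often described by an autoregression in which multiplication is replaced by random thinning. The INAR($p$) model of Du and Li (1991) is

$$X_t=\alpha_1\circ X_{t-1}+\dots+\alpha_p\circ X_{t-p}+\varepsilon_t .\tag{1.1}$$

Given the past, the terms on the right are independent, $\alpha_i\circ X_{t-i}\sim\mathrm{Bin}(X_{t-i},\alpha_i)$, and $\varepsilon_t$ has probability mass function (pmf) $G$ on $\mathbb N_0$.

Drost et al. (2009) introduced the non-parametric maximum likelihood estimator (NPMLE) of $\theta=(\alpha,G)$ and studied its Gaussian limit. Jentsch and Weiß (2019) proposed a bootstrap based on this estimator and justified it for functions of generalized means. Its consistency for the NPMLE itself is Theorem 3.2 of Faymonville and Jentsch (2025). Their proof, the only one we know of, carries the theory of infinite-dimensional $Z$-estimators over to the bootstrap. It combines a Wald argument on a compactified parameter space, mixing inequalities, Lipschitz bounds for the derivatives of the empirical estimating equations (written out for $p=1$), and the limit theorems of both earlier papers.

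We use instead that the observed transitions fill only a polylogarithmic number of cells. Counting the possible frequency tables gives the rate $n^{-1/2}$ up to logarithms. The error in the linearized likelihood equations is then $n^{-3/4}$ up to logarithms, so the logarithms do no harm. What remains is a martingale.

The ingredients have classical origins. Reducing bootstrap consistency to deterministic parameter sequences follows Beran (1984). The counting argument is the method of Markov types (Davisson et al., 1981; Csiszár, 1998). Our comparison of observed and fitted cell frequencies is in the spirit of Birch (1964), and centring the score at the fitted law is related to the identity of van der Laan (1995). Neumann series for information operators are familiar from missing data problems (Robins et al., 1994). Drost et al. (2009) already use that the innovation is observed after $p$ zeros.

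Section 2 fixes the notation, Section 3 contains the bootstrap scheme and the theorems, and Section 4 concludes. The main steps are proved in Appendix A. They use elementary facts from Appendix B, which may be read first.

## 2. Preliminaries

We observe $X_{-p},\dots,X_n$, that is, $N=n+1$ transitions. The vectors $Y_t=(X_{t-1},\dots,X_{t-p})$ form a Markov chain. Given $Y_t=y$, the pmf of $X_t$ is

$$P_y^\theta=\mathrm{Bin}(y_1,\alpha_1)*\dots*\mathrm{Bin}(y_p,\alpha_p)*G .\tag{2.1}$$

For the zero vector $\mathbf 0$ and the unit vectors $e_1,\dots,e_p$, this gives

$$P^\theta_{\mathbf 0}=G,\qquad P^\theta_{e_i}(0)=(1-\alpha_i)G(0).\tag{2.2}$$

We write $|y|=\sum_i y_i$ and $w(y)=1+|y|$. The integral of $f$ against $\mu$ is $\mu f$, and $C$ denotes a constant that may change from line to line.

**Assumption 1** (Parameter space; Drost et al., 2009). *Let $\Theta=\{\alpha\in(0,1)^p:\sum_i\alpha_i<1\}$. Let $\widetilde{\mathcal G}$ consist of all pmfs on $\mathbb N_0$, and $\mathcal G$ of those with $0<G(0)<1$ and a finite moment of order $p+4$. The true parameter $\theta_0=(\alpha_0,G_0)$ lies in $\Theta\times\mathcal G$.*

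For $\theta\in\Theta\times\mathcal G$, the chain has a stationary law $\nu_\theta$, under which each coordinate has mean $\sum_k kG(k)/(1-\sum_i\alpha_i)$ (Du and Li, 1991). Put $\nu_0=\nu_{\theta_0}$, and let $E_0$ be expectation under the pmf $\nu_0(y)P_y^{\theta_0}(x)$.

An NPMLE is any

$$\widehat\theta_n=(\widehat\alpha_n,\widehat G_n)\in\operatorname*{argmax}_{\theta\in[0,1]^p\times\widetilde{\mathcal G}}\ \prod_{t=0}^nP^\theta_{Y_t}(X_t).\tag{2.3}$$

If $G$ has mass above $\max_tX_t$, deleting it and renormalizing strictly increases any positive likelihood. Hence maximizers exist by compactness, and every $\widehat G_n$ is supported in $[0,\max_tX_t]$.

**Scores and information.** Let $\mathbb B=\mathbb R^p\times\ell^1(\mathbb N_0)$ carry the sum norm $\|\cdot\|_1$. Its dual $\mathbb B'=\mathbb R^p\times\ell^\infty(\mathbb N_0)$ carries the supremum norm $\|\cdot\|_\infty$, and $\langle u,g\rangle$ is the pairing. We also use the Hilbert space $\mathbb H=\mathbb R^p\times L^2(G_0)$, with inner product $(\cdot,\cdot)_{\mathbb H}$ and norm $\|\cdot\|_2$. Elements of $\mathbb B'$ define a dense subspace of $\mathbb H$, and $\|g\|_2\le C\|g\|_\infty$.

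Formula (2.1) defines a polynomial map $\theta\mapsto P_y^\theta$ from $\mathbb B$ to $\ell^1(\mathbb N_0)$. Denote its derivative by $D_y^\theta$. For $\alpha\in(0,1)^p$, the score in direction $g=(a,h)\in\mathbb B'$ is

$$s_\theta g(y,x)=\frac{D_y^\theta(a,hG)(x)}{P_y^\theta(x)}=a'\nabla_\alpha\log P_y^\theta(x)+E_\theta\big(h(\varepsilon_t)\mid Y_t=y,X_t=x\big).\tag{2.4}$$

Here $hG$ is the pointwise product, and $s_\theta g=0$ where $P_y^\theta(x)=0$. With $s_0=s_{\theta_0}$, define the information operator $I$ by

$$\langle u,Ig\rangle=\sum_{y,x}\nu_0(y)\,(D_y^{\theta_0}u)(x)\,s_0g(y,x),\qquad u\in\mathbb B,\ g\in\mathbb B'.\tag{2.5}$$

By Lemma B.3, $I$ is bounded on $\mathbb B'$ and boundedly invertible on $\mathbb H$.

In this notation, the population estimating equations of Drost et al. (2009) are $\Psi(\theta)g=E_0s_\theta g-Gh$ for $\|g\|_\infty\le1$. Their two components correspond to $h=0$ and to $a=0$. Let $\dot\Psi_{\theta_0}$ be the derivative of $\Psi$ at $\theta_0$. Let $\mathcal S^{\theta_0}$ be the tight Gaussian limit, under $\theta_0$, of

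$$g\mapsto n^{-1/2}\sum_{t=0}^n\big(s_0g(Y_t,X_t)-G_0h\big).\tag{2.6}$$

Drost et al. (2009, Theorem 2) write the limit of $\sqrt n(\widehat\theta_n-\theta_0)$ as $-\dot\Psi_{\theta_0}^{-1}(\mathcal S^{\theta_0})$. We do not use their theorem, and need these objects only to identify our limit.

**Standard tools.** We use two probabilistic results.

- If $S$ is a sum of at most $r$ independent Bernoulli variables, then $P(S-ES>x)\le e^{-2x^2/r}$ for $x>0$ (Hoeffding, 1963).
- Consider a square-integrable martingale difference array satisfying the conditional Lindeberg condition. If the sums of the conditional variances converge in probability to a constant $\sigma^2$, the row sums converge weakly to $\mathcal N(0,\sigma^2)$ (Hall and Heyde, 1980, Corollary 3.1 and the subsequent remarks).

For pmfs $\mu,\mu'$, the Hellinger distance $d_H=\big(\sum(\sqrt{\mu'}-\sqrt\mu)^2\big)^{1/2}$ satisfies $\|\mu'-\mu\|_1\le2d_H$ and $d_H^2\le\mathrm{KL}(\mu'\|\mu)$, where KL is the Kullback–Leibler divergence. Also $\mu'-\mu=2\sqrt\mu\,\delta+\delta^2$ with $\delta=\sqrt{\mu'}-\sqrt\mu$, so the Cauchy–Schwarz inequality gives

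$$|(\mu'-\mu)f|\le 2d_H\sqrt{\mu f^2}+d_H^2\sup|f| .\tag{2.7}$$

The supremum is over the union of the two supports. For parameters we put $d(\theta,\theta')=\|\alpha-\alpha'\|_1+d_H(G,G')$, so that $\|\theta-\theta'\|_1\le2d(\theta,\theta')$.

## 3. Semi-parametric INAR Bootstrap

### 3.1. The bootstrap scheme

The procedure of Jentsch and Weiß (2019) has three steps.

- **Step 1.)** Compute an NPMLE $\widehat\theta_n$ from the data.
- **Step 2.)** Draw $Y_0^*$ from $\nu_{\widehat\theta_n}$ and run (1.1) with parameter $\widehat\theta_n$ to obtain $X_0^*,\dots,X_n^*$.
- **Step 3.)** Compute an NPMLE $\widehat\theta_n^*$ from $X_{-p}^*,\dots,X_n^*$.

If $\widehat\theta_n\notin\Theta\times\mathcal G$, Step 2 may be defined arbitrarily, since the probability of this event will tend to zero.

### 3.2. Bootstrap theory

We need one further condition.

**Assumption 2** (Exponential moment). *For some $\rho>0$, we have $\sum_k(1+\rho)^kG_0(k)<\infty$.*

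Faymonville and Jentsch (2025) assume $E\big[(X_t^3(1+\rho)^{X_t})^{1+\delta}\big]<\infty$ for some $\rho,\delta>0$. This implies Assumption 2 because $\varepsilon_t\le X_t$. They also assume $G_0(k)\ge c_1e^{-c_2k}$ for all $k$, which fails for Poisson and for finitely supported innovations. We impose no such bound.

Consider deterministic parameters $\theta_n=(\alpha_n,G_n)\in\Theta\times\mathcal G$ and laws $\pi_n$ of $Y_0$. We call $(\theta_n,\pi_n)$ a *local sequence* if there is $c\ge2$ such that, with $L_n=(\log n)^c$ and for large $n$,

$$d(\theta_n,\theta_0)\le L_n/\sqrt n,\qquad G_n\big((L_n,\infty)\big)\le n^{-2},\qquad \pi_n(|y|>L_n)=o(1).\tag{3.1}$$

By Assumption 2, the constant sequence $(\theta_0,\pi)$ is local for every initial law $\pi$.

"Along a local sequence" means that the $n$th sample is generated from $(\theta_n,\pi_n)$. Its observed and model-based cell frequencies are

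$$F_n=\frac1N\sum_{t=0}^n\delta_{(Y_t,X_t)},\qquad\widehat\nu_n=\frac1N\sum_{t=0}^n\delta_{Y_t},\qquad Q_n^\theta(y,x)=\widehat\nu_n(y)P_y^\theta(x).$$

We write $U_n\lesssim r_n$ if $U_n\le(\log n)^Cr_n$ for all $n\ge n_0$. The constants $C$ and $n_0$ are non-random. They may depend on the local sequence, but not on the direction $g$, the state $y$ or the choice of maximizer.

**Theorem 3.1** (Estimation rates). *Under Assumptions 1 and 2, along every local sequence there are events $\Omega_n$, with probability tending to one, on which:*

(i) *$\max_{-p\le t\le n}X_t\le K_n$ for non-random integers $K_n$ with $L_n\le K_n\lesssim1$;*

(ii) *$d_H(F_n,Q_n^{\theta_n})+d_H(F_n,Q_n^{\widehat\theta_n})\lesssim n^{-1/2}$;*

(iii) *$\sum_yw(y)^2|\widehat\nu_n(y)-\nu_0(y)|\lesssim n^{-1/4}$;*

(iv) *$d(\widehat\theta_n,\theta_0)\lesssim n^{-1/2}$.*

Our main result follows. It contains Theorem 3.2 of Faymonville and Jentsch (2025).

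**Theorem 3.2** (Bootstrap consistency). *Let Assumptions 1 and 2 hold, and let the data follow (1.1) with parameter $\theta_0$ and any initial law. There is a centred Gaussian element $Z$ of $\mathbb R^p\times\ell^1(\mathbb N_0)$ with*

$$\operatorname{Var}\langle Z,g\rangle=(g,I^{-1}g)_{\mathbb H}-(G_0h)^2,\qquad g=(a,h)\in\mathbb B',\tag{3.2}$$

*such that, for any choice of the maximizers,*

$$\sqrt n(\widehat\theta_n-\theta_0)\leadsto Z\qquad\text{and}\qquad\sqrt n(\widehat\theta_n^*-\widehat\theta_n)\leadsto^*Z\ \text{ in probability}.\tag{3.3}$$

*Moreover, $\dot\Psi_{\theta_0}Z=-\mathcal S^{\theta_0}$ for a version of $\mathcal S^{\theta_0}$. Thus $Z$ is the limit $-\dot\Psi_{\theta_0}^{-1}(\mathcal S^{\theta_0})$ of Drost et al. (2009).*

The second statement in (3.3) means that the bounded Lipschitz distance $d_{BL}$ between the conditional law given the data and $\mathcal L(Z)$ tends to zero in probability.

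*Proof.* Lemma A.3 shows that $\sqrt n(\widehat\theta_n-\theta_n)\leadsto Z$ along every local sequence. The constant sequence gives the first statement in (3.3).

For the second, let $\mathcal U_n$ be the set of $\theta\in\Theta\times\mathcal G$ such that $d(\theta,\theta_0)\le(\log n)^c/\sqrt n$ and $G$ is supported in $[0,(\log n)^c]$. By Theorem 3.1(i) and (iv) for the constant sequence, we can fix $c\ge2$ with $P(\widehat\theta_n\in\mathcal U_n)\to1$.

Take any $\theta_n\in\mathcal U_n$. The mean of $|y|$ under $\nu_{\theta_n}$ is $O((\log n)^c)$. By Markov's inequality, $(\theta_n,\nu_{\theta_n})$ is therefore local, with exponent $c+1$. Let $\mathcal L_n(\theta)$ be the law of $\sqrt n(\widehat\theta_n-\theta)$ for a stationary sample with parameter $\theta$. Since the sequence $\theta_n$ was arbitrary, Lemma A.3 gives

$$\sup_{\theta\in\mathcal U_n}d_{BL}\big(\mathcal L_n(\theta),\mathcal L(Z)\big)\to0 .$$

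For the same reason, this holds uniformly over the rules for choosing a maximizer. The conditional law of $\sqrt n(\widehat\theta_n^*-\widehat\theta_n)$ is $\mathcal L_n(\widehat\theta_n)$, so (3.3) follows. The last assertion is Lemma A.4. ∎

The triangle inequality now gives the usual form of bootstrap validity.

**Corollary 3.3** (First-order validity). *In the setting of Theorem 3.2, the $d_{BL}$-distance between the law of $\sqrt n(\widehat\theta_n-\theta_0)$ and the conditional law of $\sqrt n(\widehat\theta_n^*-\widehat\theta_n)$ tends to zero in probability.*

Faymonville and Jentsch (2025) finish their proof by using the continuity of $\dot\Psi_{\theta_0}^{-1}$, for which they cite Lemma 2 of Drost et al. (2009). Example B.4 shows that this continuity can fail under their hypotheses. We therefore invert $I$ only on $\mathbb H$. The conclusion is unaffected: $Z$ is always the weak limit of the NPMLE, and it equals $-\dot\Psi_{\theta_0}^{-1}(\mathcal S^{\theta_0})$ whenever the inverse exists, continuous or not.

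## 4. Conclusion

Bootstrap consistency for the NPMLE follows from one central limit theorem along local parameter sequences. Its proof is the same for all $p$ and never divides by a small transition probability, which is why the innovation distribution may have gaps or very light tails. The exponential moment serves only to keep the number of cells polylogarithmic. We have not tried to find the weakest sufficient tail condition.

## Appendix A. Proofs of the Main Results

Throughout this appendix, Assumptions 1 and 2 hold, a local sequence is fixed, and $n$ is large. Conditioning on $|Y_0|\le L_n$ changes all probabilities by $o(1)$, so we assume this bound.

### A.1. Proof of Theorem 3.1

(i) Choose $\eta>0$ with $\sum_i\alpha_{n,i}\le1-2\eta$ for large $n$, and let $K_n=\lceil L_n/\eta\rceil$. Suppose all coordinates of $Y_t$ are at most $K_n$. Given the past, $X_t-\varepsilon_t$ is then a sum of at most $pK_n$ independent Bernoulli variables, with mean at most $(1-2\eta)K_n$. For $X_t>K_n$ to occur, either this sum exceeds its mean by more than $\eta K_n$, or $\varepsilon_t>L_n$. Summing over the first time that $X_t>K_n$, we get

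$$P\big(\max_tX_t>K_n\big)\le N\big(e^{-2\eta^2K_n/p}+n^{-2}\big)\to0 .$$

(ii) For every $\theta$, the likelihood factorizes as

$$\prod_{t=0}^nP_{Y_t}^\theta(X_t)=\exp\big\{-N\,\mathrm{KL}(F_n\|Q_n^\theta)\big\}\prod_{t=0}^n\frac{F_n(Y_t,X_t)}{\widehat\nu_n(Y_t)} .\tag{A.1}$$

Fix $Y_0$ and a possible value of $F_n$. The last product is the probability of the path under a fixed transition kernel, namely $F_n(y,x)/\widehat\nu_n(y)$, extended arbitrarily to unvisited states. Its sum over all paths with this value of $F_n$ is at most one. Hence this value has probability at most $\exp\{-N\,\mathrm{KL}(F_n\|Q_n^{\theta_n})\}$.

On the event in (i) there are $r_n=(K_n+1)^{p+1}$ cells, so $F_n$ has at most $(N+1)^{r_n}$ possible values. Let $\Omega_n$ be the event that (i) holds and

$$N\,\mathrm{KL}(F_n\|Q_n^{\theta_n})\le(r_n+1)\log(N+1).\tag{A.2}$$

By a union bound, the probability that (i) holds and (A.2) fails is at most $1/(N+1)$. Thus $P(\Omega_n)\to1$. By (A.1), the NPMLE minimizes $\mathrm{KL}(F_n\|Q_n^\theta)$, so on $\Omega_n$ the bound (A.2) also holds with $\widehat\theta_n$ in place of $\theta_n$. Since $d_H^2\le\mathrm{KL}$, part (ii) follows. The rest of the proof is deterministic on $\Omega_n$.

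(iii) Let $T$ be the transition kernel of $(Y_t)$ under $\theta_0$. The shift $(y,x)\mapsto(x,y_1,\dots,y_{p-1})$ maps $Q_n^{\theta_0}$ to $\widehat\nu_nT$. It maps $F_n$ to the empirical law of $Y_1,\dots,Y_{n+1}$, which is within $2/N$ of $\widehat\nu_n$. By (ii), (3.1) and Lemma B.2(a),

$$\|\widehat\nu_n-\widehat\nu_nT\|_1\le\frac2N+\|F_n-Q_n^{\theta_n}\|_1+\|Q_n^{\theta_n}-Q_n^{\theta_0}\|_1\lesssim n^{-1/2}.$$

The kernel $T$ does not increase $\ell^1$-norms. Telescoping and Lemma B.1(b), with $m=\lceil(\log n)^2\rceil$, therefore give

$$\|\widehat\nu_n-\nu_0\|_1\le m\|\widehat\nu_n-\widehat\nu_nT\|_1+\|\widehat\nu_nT^m-\nu_0\|_1\lesssim n^{-1/2}.$$

By Cauchy–Schwarz, the sum in (iii) is at most $\|\widehat\nu_n-\nu_0\|_1^{1/2}(\widehat\nu_nw^4+\nu_0w^4)^{1/2}$. This is $\lesssim n^{-1/4}$ by (i) and Lemma B.1(c).

(iv) By (ii) and the triangle inequality,

$$\sum_y\widehat\nu_n(y)\,d_H^2\big(P_y^{\widehat\theta_n},P_y^{\theta_n}\big)=d_H^2\big(Q_n^{\widehat\theta_n},Q_n^{\theta_n}\big)\lesssim n^{-1}.$$

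The weights of $\mathbf 0,e_1,\dots,e_p$ are bounded away from zero, by (iii) and Lemma B.1(a). In view of (2.2), the term $y=\mathbf 0$ gives $d_H(\widehat G_n,G_n)\lesssim n^{-1/2}$. The term $y=e_i$ then gives

$$|\widehat\alpha_{n,i}-\alpha_{n,i}|\,G_n(0)\le\big|P_{e_i}^{\widehat\theta_n}(0)-P_{e_i}^{\theta_n}(0)\big|+|\widehat G_n(0)-G_n(0)|\lesssim n^{-1/2}.$$

Since $G_n(0)\to G_0(0)>0$, part (iv) follows from (3.1). ∎

### A.2. The central limit theorem along local sequences

Put

$$Z_n=\sqrt N(\widehat\theta_n-\theta_n),\qquad M_n(g)=\sqrt N\,(F_n-Q_n^{\theta_n})s_0g .$$

Thus $M_n(g)$ is the sum of the martingale differences $N^{-1/2}\{s_0g(Y_t,X_t)-E(s_0g(Y_t,X_t)\mid Y_t)\}$. These are square-integrable by Lemma B.2(b).

**Lemma A.1** (Linearization). *On $\Omega_n$, we have $|\langle Z_n,Ig\rangle-M_n(g)|\lesssim n^{-1/4}\|g\|_\infty$ for all $g\in\mathbb B'$.*

*Proof.* Let $g=(a,h)$ with $\|g\|_\infty\le1$, and write $\widehat Q=Q_n^{\widehat\theta_n}$. Every visited state $y$ has $w(y)\lesssim1$. By Theorem 3.1(iv), the curve

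$$\tau\mapsto\Big(\widehat\alpha_n+\tau a,\ \frac{(1+\tau h)\widehat G_n}{1+\tau\widehat G_nh}\Big)$$

stays in $[0,1]^p\times\widetilde{\mathcal G}$ for small $|\tau|$. The log-likelihood along it has derivative zero at $\tau=0$, which means $F_ns_{\widehat\theta_n}g=\widehat G_nh$. By Lemma B.2(b), also $\widehat Qs_{\widehat\theta_n}g=\widehat G_nh$. Hence

$$(F_n-\widehat Q)s_0g=(F_n-\widehat Q)f,\qquad f=s_0g-s_{\widehat\theta_n}g .$$

Lemma B.2(b) and (c) give $|f|\lesssim1$ at visited states and $\widehat Q|f|\lesssim n^{-1/2}$. So $\widehat Qf^2\lesssim n^{-1/2}$. Now (2.7) and Theorem 3.1(ii) yield

$$|(F_n-\widehat Q)s_0g|\lesssim n^{-1/2}n^{-1/4}+n^{-1}\lesssim n^{-3/4}.\tag{A.3}$$

Next, integrate the derivative along the segment from $\theta_n$ to $\widehat\theta_n$. By Lemma B.2(a), at visited states,

$$\big\|P_y^{\widehat\theta_n}-P_y^{\theta_n}-D_y^{\theta_0}(\widehat\theta_n-\theta_n)\big\|_1\lesssim n^{-1}.$$

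Up to an error $\lesssim n^{-1}$, the quantity $(\widehat Q-Q_n^{\theta_n})s_0g$ is therefore the sum (2.5) with $u=\widehat\theta_n-\theta_n$ and with $\widehat\nu_n$ in place of $\nu_0$. The inner sum over $x$ is at most $Cw(y)^2\|u\|_1$ in absolute value. By Theorem 3.1(iii), changing the weights to $\nu_0$ costs $\lesssim n^{-3/4}$, so

$$\big|(\widehat Q-Q_n^{\theta_n})s_0g-\langle\widehat\theta_n-\theta_n,Ig\rangle\big|\lesssim n^{-3/4}.$$

Combine this with (A.3) and multiply by $\sqrt N$. ∎

**Lemma A.2** (Approximate inversion). *There are non-random linear operators $J_n$, of norm at most $n^{o(1)}$ on $\mathbb B'$ and converging to $I^{-1}$ in operator norm on $\mathbb H$, such that, uniformly on $\Omega_n$,*

$$\sup_{\|g\|_\infty\le1}|\langle Z_n,g\rangle-M_n(J_ng)|\to0 .\tag{A.4}$$

*Proof.* By Lemma B.3, for a small $\tau>0$ the operator $R=\mathrm{id}-\tau I$ has norm at most some $\lambda\in(0,1)$ on $\mathbb H$. Its norm on $\mathbb B'$ is at most some $\Lambda\in(1,\infty)$. Let

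$$m=\lceil\sqrt{\log n}\,\rceil,\qquad J_n=\tau\sum_{j=0}^{m-1}R^j,\qquad\text{so that}\quad IJ_n=\mathrm{id}-R^m .$$

Then $\Lambda^m=n^{o(1)}$, while $\lambda^m$ tends to zero faster than every negative power of $\log n$. This gives the stated properties of $J_n$.

For $\|g\|_\infty\le1$, write $\langle Z_n,g\rangle=\langle Z_n,IJ_ng\rangle+\langle Z_n,R^mg\rangle$. By Lemma A.1, the first term differs from $M_n(J_ng)$ by at most $n^{-1/4+o(1)}$. For the second, (2.7) with $\mu=G_0$ gives

$$|\langle\theta-\theta_0,R^mg\rangle|\le2d(\theta,\theta_0)\|R^mg\|_2+d(\theta,\theta_0)^2\|R^mg\|_\infty .$$

Applying this to $\theta=\widehat\theta_n$ and $\theta=\theta_n$, we obtain $|\langle Z_n,R^mg\rangle|\le(\log n)^C(\lambda^m+n^{-1/2}\Lambda^m)\to0$. ∎

**Lemma A.3** (Asymptotic normality). *We have $Z_n\leadsto Z$ in $\mathbb B$, where $Z$ is centred Gaussian with variances (3.2).*

*Proof.* The sum of the conditional variances of $M_n(g)$ is

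$$V_n(g)=\sum_y\widehat\nu_n(y)\operatorname{Var}_{P_y^{\theta_n}}\big(s_0g(y,\cdot)\big).$$

On $\Omega_n$, replacing $\theta_n$ by $\theta_0$ changes this by $\lesssim n^{-1/2}\|g\|_\infty^2$, by Lemma B.2. Then replacing $\widehat\nu_n$ by $\nu_0$ changes it by $\lesssim n^{-1/4}\|g\|_\infty^2$, by Theorem 3.1(iii). The result is the quadratic form $V(g)$ of Lemma B.3. Hence, on $\Omega_n$,

$$\sup_{\|g\|_\infty\le1}|V_n(J_ng)-V(J_ng)|\le n^{-1/5}.\tag{A.5}$$

*Marginals.* Fix $g\in\mathbb B'$. By (A.5), $V_n(J_ng)\to V(I^{-1}g)$ in probability. The $t$th increment of $M_n(J_ng)$ is bounded by the predictable quantity $w(Y_t)n^{-1/2+o(1)}$. So the conditional Lindeberg sum vanishes on $\Omega_n$ for large $n$. The martingale central limit theorem and (A.4) give

$$\langle Z_n,g\rangle\leadsto\mathcal N\big(0,V(I^{-1}g)\big).\tag{A.6}$$

By Lemma B.3, this variance is the right-hand side of (3.2).

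*Tightness.* Let $g_k=(0,1_{\{k\}})$, so that $\|g_k\|_2^2=G_0(k)$. The operators $J_n$ are uniformly bounded on $\mathbb H$. By (A.5), on $\Omega_n$ and for all $k$,

$$V_n(J_ng_k)\le v_{n,k}:=CG_0(k)+n^{-1/5}.$$

Stop the martingale $M_n(J_ng_k)$ just before its accumulated conditional variance would exceed $v_{n,k}$. This is a stopping time, because conditional variances are predictable. The stopped sum has second moment at most $v_{n,k}$ and equals $M_n(J_ng_k)$ on $\Omega_n$. Therefore

$$E\big[1_{\Omega_n}|M_n(J_ng_k)|\big]\le C\sqrt{G_0(k)}+n^{-1/10}.$$

On $\Omega_n$, the pmf $\widehat G_n$ vanishes above $K_n$, so $\sum_{k>K_n}|\langle Z_n,g_k\rangle|\le\sqrt N\,n^{-2}$ by (3.1). For fixed $K$, apply (A.4) to $g=\sum_{K<k\le K_n}\operatorname{sign}(\langle Z_n,g_k\rangle)\,g_k$. Since $K_nn^{-1/10}\to0$, we obtain

$$\limsup_{n\to\infty}E\Big[1_{\Omega_n}\sum_{k>K}|\langle Z_n,g_k\rangle|\Big]\le C\sum_{k>K}\sqrt{G_0(k)} .$$

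The right-hand side tends to zero as $K\to\infty$, by Cauchy–Schwarz and $\sum_kk^2G_0(k)<\infty$. Each coordinate is tight by (A.6), so $(Z_n)$ is tight in $\mathbb B$. Finally, (A.6) determines the law of every weak limit point. ∎

**Lemma A.4** (Identification of the limit). *The process $-\dot\Psi_{\theta_0}Z$ has the law of $\mathcal S^{\theta_0}$.*

*Proof.* By Lemma B.2(b),

$$\Psi(\theta)g=-\sum_{y,x}\nu_0(y)\,\big(P_y^\theta-P_y^{\theta_0}\big)(x)\,s_\theta g(y,x).$$

Take $u=(\alpha,G)-\theta_0$ with $G\ll G_0$, put $\theta=\theta_0+\tau u$, and let $\tau\downarrow0$. Then $s_\theta g\to s_0g$ pointwise, and $(P_y^\theta-P_y^{\theta_0})/\tau\to D_y^{\theta_0}u$ in $\ell^1$. Dominated convergence, justified by Lemmas B.1(c) and B.2, gives

$$(\dot\Psi_{\theta_0}u)g=-\langle u,Ig\rangle .\tag{A.7}$$

By linearity, (A.7) holds for all $u=(a,v)\in\mathbb B$ such that $v$ sums to zero and vanishes off the support of $G_0$. By (3.2), $Z$ has these properties almost surely.

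Thus $-\dot\Psi_{\theta_0}Z$ is the tight centred Gaussian process $g\mapsto\langle Z,Ig\rangle$, which has variance $V(g)$ by (A.6). For $\theta_n=\theta_0$, the process (2.6) is $\sqrt{N/n}\,M_n(g)$. The martingale argument above, with $g$ in place of $J_ng$, shows that $\mathcal S^{\theta_0}g\sim\mathcal N(0,V(g))$ as well. Both processes are tight and linear in $g$, so their laws agree. ∎

## Appendix B. Auxiliary Results

Only Assumption 1 is needed for the three lemmas below.

**Lemma B.1** (The chain under $\theta_0$). *Let $T$ be the transition kernel of $(Y_t)$ under $\theta_0$, and let $\bar\alpha=\sum_i\alpha_{0,i}$. Then:*

(a) *$\nu_0(\mathbf 0)>0$ and $\nu_0(e_i)>0$ for all $i$;*

(b) *$\|\mu T^m-\nu_0\|_1\le C\bar\alpha^{m/p}\,\mu w$ for every pmf $\mu$ on $\mathbb N_0^p$;*

(c) *$\nu_0w^4<\infty$.*

*Proof.* (a) From any state, $p$ consecutive zeros have positive probability. Choose $k\ge1$ with $G_0(k)>0$. From $\mathbf 0$, the path consisting of $k$, then $p-1$ zeros, then $1$, then $i-1$ zeros has positive probability and ends in $e_i$. The claim follows by stationarity.

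(b) Since thinning is additive in law, the process started at $y$ can be realized as the process started at $\mathbf 0$ plus an independent process $(X_t')$ that starts at $y$ and has no innovations. From $EX_t'=\sum_i\alpha_{0,i}EX_{t-i}'$, induction gives $EX_t'\le|y|\bar\alpha^{t/p}$. Hence

$$\|\delta_yT^m-\delta_{\mathbf 0}T^m\|_1\le2\sum_{i=1}^pEX'_{m-i}\le C|y|\bar\alpha^{m/p}.$$

Integrate this against $\mu$ and against $\nu_0$, and use the triangle inequality.

(c) Start at $\mathbf 0$ and let $b=\max_{s\le t}\|X_s\|_{L^4}$, which is finite. A sum of $r$ independent Bernoulli variables has fourth central moment at most $r^2$. Minkowski's inequality in (1.1) therefore gives $b\le\bar\alpha b+\sqrt{pb}+\|\varepsilon_0\|_{L^4}$. So $b$ is bounded uniformly in $t$. Now use (b) and Fatou's lemma. ∎

**Lemma B.2** (Smoothness). *Let $\theta,\theta'\in[0,1]^p\times\widetilde{\mathcal G}$ and $g=(a,h)\in\mathbb B'$. In (b) and (c), let $\alpha$ lie in a fixed compact neighbourhood of $\alpha_0$ in $(0,1)^p$. With $w=w(y)$:*

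(a) *$\|D_y^\theta\|\le2w$, $\ \|P_y^\theta-P_y^{\theta'}\|_1\le2w\|\theta-\theta'\|_1$, and $\|D_y^\theta-D_y^{\theta'}\|\le4w^2\|\theta-\theta'\|_1$;*

(b) *$|s_\theta g(y,x)|\le Cw\|g\|_\infty$, and $P_y^\theta(x)s_\theta g(y,x)=D_y^\theta(a,hG)(x)$, which sums over $x$ to $Gh$;*

(c) *$\sum_xP_y^\theta(x)\,|s_\theta g-s_0g|(y,x)\le Cw^2\|g\|_\infty\|\theta-\theta_0\|_1$.*

*Proof.* The pmf $P_y^\theta$ is a convolution of $w$ pmfs, namely $|y|$ Bernoulli laws and $G$. Each is affine in $\theta$, with linear part of norm at most $2$. Part (a) follows from the product rule and $\|\mu*\mu'\|_1\le\|\mu\|_1\|\mu'\|_1$, changing one factor at a time.

In direction $(a,hG)$, the derivative of each factor is bounded pointwise by $C\|g\|_\infty$ times that factor. Hence $|D_y^\theta(a,hG)|\le Cw\|g\|_\infty P_y^\theta$ pointwise. The derivative of a Bernoulli factor has total mass zero, and $hG$ has total mass $Gh$. This proves (b).

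For (c), apply (a) and (b) to the identity

$$P_y^\theta\cdot(s_\theta g-s_0g)=D_y^\theta(a,hG)-D_y^{\theta_0}(a,hG_0)-(P_y^\theta-P_y^{\theta_0})\cdot s_0g .\qquad∎$$

**Lemma B.3** (Information operator). *The operator $I$ is bounded on $\mathbb B'$. It induces a bounded self-adjoint operator on $\mathbb H$ with spectrum in $(0,\infty)$. For $g=(a,h)\in\mathbb B'$,*

$$V(g):=\sum_y\nu_0(y)\operatorname{Var}_{P_y^{\theta_0}}\big(s_0g(y,\cdot)\big)=(g,Ig)_{\mathbb H}-(G_0h)^2 .$$

*This form extends continuously to $\mathbb H$, and $V(I^{-1}g)=(g,I^{-1}g)_{\mathbb H}-(G_0h)^2$.*

*Proof.* By Lemma B.2, the sum (2.5) is at most $C(\nu_0w^2)\|u\|_1\|g\|_\infty$ in absolute value. So $I$ is bounded on $\mathbb B'$. For $\tilde g=(\tilde a,\tilde h)\in\mathbb B'$, taking $u=(\tilde a,\tilde hG_0)$ in (2.5) gives

$$(\tilde g,Ig)_{\mathbb H}=E_0[s_0\tilde g\cdot s_0g].$$

This form is symmetric. Lemma B.2(b) for the first term of (2.4) and Jensen's inequality for the second show that $E_0(s_0g)^2\le C\|g\|_2^2$. Keeping only the cells in (2.2), we also have

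$$E_0(s_0g)^2\ge\nu_0(\mathbf 0)\,G_0h^2+\sum_{i=1}^p\nu_0(e_i)(1-\alpha_{0,i})G_0(0)\Big(h(0)-\frac{a_i}{1-\alpha_{0,i}}\Big)^2 .$$

By Lemma B.1(a), the first term controls $G_0h^2$ and hence $h(0)^2$. The remaining terms then control $a$. So $\|g\|_2^2\le CE_0(s_0g)^2$, which proves the assertions on $\mathbb H$.

The formula for $V$ holds because $s_0g(y,\cdot)$ has mean $G_0h$ for every $y$. Finally, let $\mathbf 1\in\mathbb B'$ have $a=0$ and $h\equiv1$. Then $s_0\mathbf 1=1$ almost surely, so $(g,I\mathbf 1)_{\mathbb H}=G_0h=(g,\mathbf 1)_{\mathbb H}$. Thus $I\mathbf 1=\mathbf 1$ in $\mathbb H$ and $(I^{-1}g,\mathbf 1)_{\mathbb H}=G_0h$, which gives the last formula. ∎

The following example is not used in the proofs. It explains why Lemma A.2 takes the place of a continuous inverse.

**Example B.4** (No continuous inverse on $\mathbb B$). Let $p=1$ and $\alpha_0=1/4$. Let $G_0$ have generating function

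$$\phi(z)=\frac{8(1+4z)}{5(9-z)} .$$

Then $G_0(0)=8/45$, and $G_0(k)$ is proportional to $9^{-k}$ for $k\ge1$. The stationary generating function $\Phi(z)=\prod_{j\ge0}\phi(1+4^{-j}(z-1))$ is finite for $1<z<9$. So all hypotheses of Faymonville and Jentsch (2025) hold.

For $x>y$, formula (2.4) gives $s_0g(y,x)=8ay/3+Eh(x-S')$ with $S'\sim\mathrm{Bin}(y,3/4)$. Let $\mu$ be the law of $S-S'$, where $Y\sim\nu_0$ and, given $Y$, the variables $S\sim\mathrm{Bin}(Y,1/4)$ and $S'\sim\mathrm{Bin}(Y,3/4)$ are independent.

Put $v_K(k)=(-1)^k/(2K)$ for $K<k\le3K$, and zero otherwise. Then $v_K$ sums to zero and $\|v_K\|_1=1$. Splitting (2.5) into $y\le K$ and $y>K$, and using (A.7), gives

$$\|\dot\Psi_{\theta_0}(0,v_K)\|\le\|\mu*v_K\|_1+o(1)\qquad(K\to\infty).$$

Since $\|\delta_j*v_K-(-1)^jv_K\|_1\le\min(2,|j|/K)$, the right-hand side tends to

$$|E(-1)^{S-S'}|=|\Phi(-1/4)|=0 .$$

Hence $\dot\Psi_{\theta_0}$ has no continuous inverse, although Theorem 3.2 applies.
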